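\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\BP}{\widehat{\sigma}^{\,t}_{\rm BP}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{A Short Proof that Local Algorithms Are Optimal\\
for Block Models with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Xu (2015) studied the sparse two-community block model in which a noisy copy of
every label is observed. They proved that local belief propagation attains the optimal
accuracy in three regimes of the parameters. Abbe, Cornacchia, Gu and Polyanskiy (2021)
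shortened the argument and enlarged the regimes, and Yu and Polyanskiy (2022) removed the
restriction on the parameters.

We give a short, self-contained proof that treats all parameters at once. If each label is
flipped with probability $\alpha<1/2$ and the average degree is at most $n^{o(1)}$, then the
accuracy of $t$ rounds of belief propagation is within
$\frac12(1+4(1-2\alpha)^2t)^{-1/8}+o(1)$ of the optimum. We follow the comparison scheme of Yu
and Polyanskiy, but use the less noisy order in place of degradation. The scheme then reduces
to two elementary inequalities and an induction on the depth that is valid on every tree.
\end{abstract}

\section{Introduction}

This paper is about when the community of a vertex can be estimated from a bounded
neighborhood as accurately as from the whole graph. Mossel and Xu~\cite{MX} showed that noisy
side information can make this possible. Our aim is a simple proof of their theorem.

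\subsection{Local algorithms and community detection in sparse graphs}

A local algorithm decides about each vertex after inspecting a ball of fixed radius around it.
On sparse random graphs such algorithms are suboptimal for finding independent
sets~\cite{GS} and for finding a single hidden community~\cite{Mon}. The gap is extreme in the
symmetric block model with edge probabilities $a/n$ and $b/n$. There a global algorithm can
beat random guessing exactly when $(a-b)^2>2(a+b)$~\cite{MNS15,MNS18,Mas}, and a local
algorithm never can; see~\cite{KMS}.

\subsection{Community detection with side information}

Now let every vertex also show its label, flipped with probability $\alpha<1/2$. The main
theorem of~\cite{MX} assumes $a/b=\Theta(1)$ and $a=n^{o(1)}$. It states that local belief
propagation (BP) is asymptotically optimal if $|a-b|<2$, if $(a-b)^2>C(a+b)$ for a large
constant $C$, or if $\alpha$ is below a small constant. The difficulty is to show that, on a
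tree, the true labels far from the root add almost nothing to the noisy labels. We know of
three earlier approaches to this.
\begin{itemize}
\item Mossel and Xu use a Lipschitz bound when $|a-b|<2$. In the other two regimes they adapt
the method of Mossel, Neeman and Sly~\cite{MNS16}: they show that the magnetization is large,
and then contract one of two different moments according to the size of $|a-b|/(a+b)$.
\item Abbe, Cornacchia, Gu and Polyanskiy~\cite{ACGP} contract a difference of Bhattacharyya
coefficients; see also~\cite{GP}. For fixed $a$ and $b$ this covers the three regimes. At high
signal-to-noise ratio the contraction rests on a separate lower bound on the information
carried by the tree, and a window of parameters is left open.
\item Yu and Polyanskiy~\cite{YP} settle all fixed $a,b,\alpha$, as conjectured in~\cite{MX}.
They ask how much noise must be added to one distributional fixed point of BP to make it a
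degraded version of another, and show that BP strictly reduces this amount. Their key
technical result is a strict form of the stringy tree lemma of Evans, Kenyon, Peres and
Schulman~\cite{EKPS}.
\end{itemize}

The closest of these to our proof is~\cite{YP}. From it we take the plan of adding noise to
the better observation and moving that noise towards the root by the lemma of~\cite{EKPS}. We
compare observations in the \emph{less noisy} order of K\"orner and Marton~\cite{KM}, in the
$\chi^2$ form due to Makur and Polyanskiy~\cite{MP}. That BP respects this order was shown and
used in~\cite{RP,GRP}. Our contribution is Lemma~\ref{lmm:gain}: in this order, a single noisy
label removes an explicit part of the added noise, whatever the rest of the tree looks like.

As a result we need no strict stringy tree lemma, no fixed points or weak limits, no lower
bound on the magnetization, and no division into regimes. Since the estimate is uniform over
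trees, the parameters may vary with $n$ at no cost, and no coupling with a Galton--Watson tree
is needed either. No result from the works above is assumed in the proofs.

\section{Model and main results}

\subsection{Model}

The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $\{\pm1\}$. Given
$\sigma$, the graph $G=G_n$ contains each pair $ij$ independently, with probability $a/n$ if
$\sigma_i=\sigma_j$ and $b/n$ if not. Here $a,b>0$ may depend on $n$. The side information
$\tilde\sigma$ is obtained by flipping each label independently with a fixed probability
$\alpha\in[0,1/2)$. We write
\[
\theta=\frac{a-b}{a+b}\in(-1,1),\qquad \rho=1-2\alpha .
\]
The \emph{accuracy} of an estimator $\hat\sigma=\hat\sigma(G,\tilde\sigma)$ is
$p_{G_n}(\hat\sigma)=\frac1n\sum_i\PP\{\hat\sigma_i=\sigma_i\}$, and $p^*_{G_n}$ is the
largest accuracy of any estimator.

\subsection{Local belief propagation algorithm}

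Let $h_i=\tanh^{-1}(\rho\tilde\sigma_i)$ and $F(x)=\tanh^{-1}(\theta\tanh x)$. Starting from
$R^0_{i\to j}=h_i$, BP computes
\begin{equation}\label{eq:bp}
R^t_{i\to j}=h_i+\sum_{\ell\sim i,\ \ell\ne j}F(R^{t-1}_{\ell\to i}),
\qquad
R^t_u=h_u+\sum_{\ell\sim u}F(R^{t-1}_{\ell\to u}),
\end{equation}
where $\sim$ is adjacency in $G$. The estimator $\BP$ labels $u$ with $+1$ if $R^t_u\ge0$ and
with $-1$ otherwise. Starting from $R^0_{i\to j}=0$ instead only shifts $t$ by one.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose that $a+b\le n^{o(1)}$. Then for every fixed $t\ge1$,
\[
\limsup_{n\to\infty}\big(p^*_{G_n}-p_{G_n}(\BP)\big)\le\tfrac12\,(1+4\rho^2t)^{-1/8}.
\]
In particular, $\lim_{t\to\infty}\limsup_{n\to\infty}\big(p^*_{G_n}-p_{G_n}(\BP)\big)=0$.
\end{theorem}

The hypotheses $a/b=\Theta(1)$ and $a=n^{o(1)}$ imply ours, so this contains the main theorem
of~\cite{MX} in all three of its regimes. If $\alpha=0$, then BP returns
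$\tilde\sigma=\sigma$ and there is nothing to prove. From now on $0<\rho<1$.

\subsection{Proof ideas}

On a tree of depth $t$, let $Y$ be the posterior mean of the root label given the noisy
labels. Let $X$ be the posterior mean when the true labels at depth $t$ are revealed as well.
We must show that $Y$ is close to $X$. Passing a label through a binary symmetric channel
before observing it multiplies its posterior mean by a factor $s$. We prove that $Y$ is at
least as informative as $s_tX$, for a sequence $s_t\uparrow1$ that depends only on $\alpha$.
\begin{itemize}
\item Noise applied to each subtree separately does no more harm than the same noise applied
once to all of them. So a factor $s$ can be moved from the children to their parent.
\item This step would allow us to add noise to the parent's own side information too. We do
not add it, and the information saved lets us increase $s$ at every level.
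\end{itemize}

\subsection{Open problems}

We have not optimized the exponent in Theorem~\ref{thm:main}, and we do not know the best rate
that is uniform in $a$ and $b$. Also, the theorem of~\cite{YP} covers trees with no side
information in the interior, where our gain vanishes. Is there an equally short proof in that
setting?

\subsection{Paper outline}

Section~\ref{sec:tree} introduces two inference problems on a tree and reduces the graph
problem to them. Section~\ref{sec:opt} compares the two and proves Theorem~\ref{thm:main}.

\section{Inference problems on the tree model}\label{sec:tree}

\begin{definition}
Let $T$ be a fixed finite tree with root $u$. The \emph{broadcast labeling}
$\tau\in\{\pm1\}^T$ has law proportional to $\prod_{ij\in E(T)}(1+\theta\tau_i\tau_j)$. That
is, $\tau_u$ is uniform, and each child independently copies its parent with probability
$(1+\theta)/2$. Flipping each label independently with probability $\alpha$ gives $\tilde\tau$.
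\end{definition}

Let $T_i^t$ consist of $i$ and its descendants at most $t$ generations below it, and let
$\partial T_i^t$ be the possibly empty set of those exactly $t$ generations below it. The
\emph{magnetizations} with and without exact boundary labels are
\[
X_i^t=\E\big[\tau_i\mid\tilde\tau_{T_i^t},\tau_{\partial T_i^t}\big],
\qquad
Y_i^t=\E\big[\tau_i\mid\tilde\tau_{T_i^t}\big].
\]
In either problem the sign of the magnetization is an optimal guess of $\tau_i$, however ties
are broken. The success probabilities are $\frac12+\frac12\E|X_i^t|$ and
$\frac12+\frac12\E|Y_i^t|$.

\begin{definition}
A \emph{message} is a random variable $X$ with finitely many values, all in $(-1,1)$, such
that $-X$ has the same law as $X$. Only its law matters. Given messages $X_1,\dots,X_k$, take
them to be independent, put $P_\pm=\prod_j(1\pm X_j)$, and define the message
$X_1*\dots*X_k$ by
\begin{equation}\label{eq:star}
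\E f(X_1*\dots*X_k)=\E\left[\frac{P_++P_-}{2}\,f\!\left(\frac{P_+-P_-}{P_++P_-}\right)\right]
\quad\text{for all }f.
\end{equation}
\end{definition}

This defines a probability law because $\E P_\pm=1$. The empty product is $0$, and $*$ is
commutative. It is associative because the integrand in~\eqref{eq:star} is homogeneous of
degree one in $(P_+,P_-)$, while the weight $w=(P_++P_-)/2$ and the argument $m$ of $f$
satisfy $w(1\pm m)=P_\pm$. For two factors,
\begin{equation}\label{eq:moments}
\E(X*Y)^{2k}=\E\,\frac{(X+Y)^{2k}}{(1+XY)^{2k-1}},\qquad k\ge1,
\end{equation}
with $X$ and $Y$ independent on the right. We read $sX*Y$ as $(sX)*Y$. Throughout, $W$ is the
message that is uniform on $\{\pm\rho\}$.

\begin{lemma}\label{lmm:recursion}
Let $1,\dots,k$ be the children of $u$. For $t\ge0$ we have, in law,
\[
X_u^{t+1}=\theta X_1^t*\dots*\theta X_k^t*W,
\qquad
Y_u^{t+1}=\theta Y_1^t*\dots*\theta Y_k^t*W .
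\]
Moreover, BP run on $(T,\tilde\tau)$ gives $R_u^{t+1}=\tanh^{-1}Y_u^{t+1}$.
\end{lemma}

\begin{proof}
Let $O_i$ be the data that define $Y_i^t$. By Bayes' rule, the law of $O_i$ given $\tau_i$ has
density $1+\tau_iY_i^t$ with respect to its marginal law. Since
$\E[\tau_i\mid\tau_u]=\theta\tau_u$, its law given $\tau_u$ has density
$1+\tau_u\theta Y_i^t$. Given $\tau_u=\pm1$, the data $\tilde\tau_u,O_1,\dots,O_k$ are
independent, so their joint law has density
\[
P_\pm=(1\pm\rho\tilde\tau_u)\prod_i(1\pm\theta Y_i^t)
\]
with respect to the product of the marginals. Their unconditional density is therefore
$(P_++P_-)/2$, and $Y_u^{t+1}=(P_+-P_-)/(P_++P_-)$. This is~\eqref{eq:star}, and the same
argument applies to $X$. Finally,
$\tanh^{-1}Y_u^{t+1}=\frac12\log(P_+/P_-)=h_u+\sum_iF(\tanh^{-1}Y_i^t)$ and
$\tanh^{-1}Y_i^0=h_i$, which is the recursion~\eqref{eq:bp}.
\end{proof}

\subsection{From the graph problem to the tree problems}

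As in~\cite{MNS15,MX}, we bound the optimal accuracy by revealing the labels at distance $t$
and checking that absent edges carry negligible information.

\begin{lemma}\label{lmm:reduction}
If $a+b\le n^{o(1)}$ and $t\ge1$ is fixed, then
\[
p^*_{G_n}-p_{G_n}(\BP)\le\tfrac12\sup_T\E|X_u^t-Y_u^t|+o(1),
\]
where the supremum is over all finite rooted trees.
\end{lemma}

\begin{proof}
By symmetry it is enough to compare success probabilities at one vertex $u$. Let $G^t$ be the
subgraph induced by the ball of radius $t$ around $u$, and put $m=1+a+b$. The expected number
of vertices of $G^t$ is at most $(t+1)m^t=n^{o(1)}$. If $G^t$ has a cycle, then $G$ has a path
from $u$ of some length $\ell\le2t$ whose last vertex is joined to an earlier one by an extra
edge. This has probability at most $\sum_{\ell\le2t}\ell n^\ell(m/n)^{\ell+1}=o(1)$. So with
probability $1-o(1)$, $G^t$ is a tree with at most $n^{0.1}$ vertices.

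Fix such a tree $T$. Let $\partial T$ be its vertices at depth $t$, and let $C$ be the set of
vertices outside $T$. The event $\{G^t=T\}$ says that the edges of $T$ are present and the
pairs in a set $D$ are absent. Here $D$ consists of the other pairs inside $T$ and all pairs
between $T\setminus\partial T$ and $C$. Given this event, $\sigma$ has law proportional to
\[
L(\sigma)\prod_{ij\in E(T)}(1+\theta\sigma_i\sigma_j),
\qquad\text{where}\quad
L(\sigma)=\prod_{ij\in D}(1-\kappa\sigma_i\sigma_j),\quad \kappa=\frac{a-b}{2n-a-b}.
\]
Given also $\sigma$, the remaining pairs and $\tilde\sigma$ are drawn as in the model. Let
$\Q$ be the law of $(\sigma,G,\tilde\sigma)$ obtained from this description by omitting the
factor $L$. Then $\PP\{\,\cdot\mid G^t=T\}$ has density $L/\E_\Q L$ with respect to $\Q$.

Put $S=\sum_{j\in C}\sigma_j$. Since $|\kappa|\le n^{-1+o(1)}$ and $|D|\le n^{1.1}$, for large
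$n$ we have
\[
|\log L|\le|\kappa|\,(n^{0.2}+n^{0.1}|S|)+\kappa^2n^{1.1}\le n^{-1/3}\big(1+|S|/\sqrt n\big).
\]
Hence $|L-1|\le n^{-1/3}e^{1+|S|/\sqrt n}$, by convexity of the exponential. Under $\Q$, $S$
is a sum of at most $n$ independent uniform signs, so $\E_\Q e^{|S|/\sqrt n}\le2\sqrt e$. Thus
$\E_\Q|L-1|=O(n^{-1/3})$, and $\PP\{\,\cdot\mid G^t=T\}$ is within $o(1)$ of $\Q$ in total
variation, uniformly in $T$.

Under $\Q$, the pair $(\sigma_T,\tilde\sigma_T)$ is distributed as $(\tau,\tilde\tau)$. So BP
succeeds at $u$ with probability $\frac12+\frac12\E|Y_u^t|$, by Lemma~\ref{lmm:recursion}. The
remaining pairs lie inside $C\cup\partial T$, so $(G,\tilde\sigma_C)$ is independent of
$(\sigma_T,\tilde\sigma_T)$ given $\sigma_{\partial T}$. Therefore
$\E_\Q[\sigma_u\mid G,\tilde\sigma,\sigma_{\partial T}]=X_u^t$, and no estimator succeeds with
$\Q$-probability above $\frac12+\frac12\E|X_u^t|$. Subtract, and average over $T$.
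\end{proof}

\section{Optimality of local BP for all $a$, $b$ and $\alpha$}\label{sec:opt}

By Lemma~\ref{lmm:reduction} and the Cauchy--Schwarz inequality, Theorem~\ref{thm:main}
follows from the next statement.

\begin{theorem}\label{thm:tree}
For every finite rooted tree, every $\theta\in(-1,1)$ and every $t\ge0$,
\[
\E(X_u^t-Y_u^t)^2\le(1+4\rho^2t)^{-1/4}.
\]
\end{theorem}

We first define the order, then prove two inequalities in it, and finally run the induction.

\subsection{The less noisy order}

For $|z|<1$ and $|x|\le1$, let
\[
f_z(x)=\frac{x^2}{1-z^2x^2}=x^2+z^2x^4+z^4x^6+\cdots .
\]

\begin{definition}
For messages $X$ and $Y$, write $X\preceq Y$ if $\E f_z(X)\le\E f_z(Y)$ for all $|z|<1$.
\end{definition}

This relation is transitive, and $z=0$ shows that it implies $\E X^2\le\E Y^2$. It is the less
noisy order by~\cite[Theorem 1]{MP}, although we will not use that fact. The next lemma is
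known~\cite{RP,GRP}.

\begin{lemma}\label{lmm:order}
If $X\preceq Y$, then $\theta X\preceq\theta Y$, and $X*V\preceq Y*V$ for every message $V$.
\end{lemma}

\begin{proof}
The first claim holds because $f_z(\theta x)=\theta^2f_{\theta z}(x)$. For the second, writing
$x+z=z(1+xz)+x(1-z^2)$ gives
\[
\frac{(x+z)^2}{1+xz}=z^2(1+xz)+2xz(1-z^2)+(1-z^2)^2\frac{x^2}{1+xz}.
\]
Average over the sign of $x$ and use~\eqref{eq:moments}. For independent messages $X$ and $Z$
we get
\begin{equation}\label{eq:second}
\E(X*Z)^2=\E\big[Z^2+(1-Z^2)^2f_Z(X)\big].
\end{equation}
Hence $X\preceq Y$ if and only if $\E(X*Z)^2\le\E(Y*Z)^2$ for every message $Z$; for the
``if'' part take $Z$ uniform on $\{\pm z\}$. Replacing $Z$ by $V*Z$ in this criterion proves
the second claim.
\end{proof}

\subsection{Moving noise towards the root}

The following is the stringy tree lemma of~\cite{EKPS}, in the weak form that we need.

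\begin{lemma}\label{lmm:stringy}
For messages $X_1,\dots,X_\ell$ and $0\le s\le1$, we have
$s(X_1*\dots*X_\ell)\preceq sX_1*\dots*sX_\ell$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lmm:order} and induction we may take $\ell=2$. By the series for $f_z$ it is
enough to compare even moments. In~\eqref{eq:moments}, condition on $|X_1|=x$ and $|X_2|=y$.
The $2k$-th moments of the left and right sides become $\frac12s^{2k}\phi(xy)$ and
$\frac12s^{2k}\phi(s^2xy)$, where
\[
\phi(c)=\frac{(x+y)^{2k}}{(1+c)^{2k-1}}+\frac{(x-y)^{2k}}{(1-c)^{2k-1}},
\qquad
\frac{\phi'(c)}{2k-1}=\Big(\frac{x-y}{1-c}\Big)^{2k}-\Big(\frac{x+y}{1+c}\Big)^{2k}.
\]
For $0\le c\le xy$ we have $\frac{|x-y|}{1-c}\le\max\{x,y\}\le\frac{x+y}{1+c}$, so
$\phi'(c)\le0$. Thus $\phi(xy)\le\phi(s^2xy)$.
\end{proof}

\subsection{The gain from one noisy label}

\begin{lemma}\label{lmm:gain}
Let $0\le s<1$, and define $r\in(s,1)$ by
\begin{equation}\label{eq:r}
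\frac1{1-r^2}=\frac1{1-s^2}+\rho^2(1-s^2)^3 .
\end{equation}
Then $r(V*W)\preceq sV*W$ for every message $V$.
\end{lemma}

\begin{proof}
Put $\delta=\rho^2(1-s^2)^3$. We first compare $sV*W$ with $sV*sW$. For $|x|<1$, the function
$w\mapsto(x+w)^{2k}/(1+xw)^{2k-1}$ is convex on $(-1,1)$, since its second derivative is
\[
2k(2k-1)(1-x^2)^2\,\frac{(x+w)^{2k-2}}{(1+xw)^{2k+1}} .
\]
Its average over $x=sV$ is even and convex in $w$, and so is nondecreasing in $|w|$.
By~\eqref{eq:moments}, every even moment of $sV*W$ is therefore at least that of $sV*sW$. For
the second moment, \eqref{eq:second} with $Z=sV$ gives more:
\[
\E(sV*W)^2-\E(sV*sW)^2
=\E\big[(1-s^2V^2)^2\big(f_{sV}(\rho)-f_{sV}(s\rho)\big)\big]
\ge(1-s^2)^2(\rho^2-s^2\rho^2)=\delta .
\]
The series for $f_z$ has nonnegative coefficients and begins with $x^2$. Using this and then
Lemma~\ref{lmm:stringy},
\[
\E f_z(sV*W)\ge\E f_z(sV*sW)+\delta\ge\E f_z\big(s(V*W)\big)+\delta .
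\]
The right side is at least $\E f_z\big(r(V*W)\big)$, because for $|x|\le1$,
\[
f_z(rx)-f_z(sx)\le\sum_{k\ge1}(r^{2k}-s^{2k})=\frac1{1-r^2}-\frac1{1-s^2}=\delta .
\qedhere
\]
\end{proof}

This is the step where the choice of order matters. If $V$ is uniform on $\{\pm v\}$ and
$sv\ge\rho$, then $\E|sV*W|=sv<rv=\E|r(V*W)|$ for every $r>s$. Degradation cannot increase the
success probability, so the lemma is false in the degradation order.

\subsection{Induction on the depth}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $s_0=0$, and let $s_{t+1}$ be the number $r$ given by~\eqref{eq:r} for $s=s_t$. We claim
that
\begin{equation}\label{eq:claim}
s_tX_u^t\preceq Y_u^t\qquad\text{on every finite rooted tree.}
\end{equation}
This is trivial for $t=0$. Assume it for $t$, let $1,\dots,k$ be the children of $u$, and put
$V=\theta X_1^t*\dots*\theta X_k^t$. The two equalities below hold in law by
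Lemma~\ref{lmm:recursion}:
\begin{align*}
s_{t+1}X_u^{t+1}=s_{t+1}(V*W)
&\preceq s_tV*W
&&\text{(Lemma~\ref{lmm:gain})}\\
&\preceq s_t\theta X_1^t*\dots*s_t\theta X_k^t*W
&&\text{(Lemmas~\ref{lmm:stringy} and~\ref{lmm:order})}\\
&\preceq\theta Y_1^t*\dots*\theta Y_k^t*W=Y_u^{t+1}
&&\text{(induction and Lemma~\ref{lmm:order}).}
\end{align*}
This proves~\eqref{eq:claim}, and so $\E(Y_u^t)^2\ge s_t^2\,\E(X_u^t)^2$. Since
$Y_u^t=\E[X_u^t\mid\tilde\tau_{T_u^t}]$,
\[
\E(X_u^t-Y_u^t)^2=\E(X_u^t)^2-\E(Y_u^t)^2\le1-s_t^2 .
\]
Finally, $N_t=1/(1-s_t^2)$ satisfies $N_0=1$ and $N_{t+1}=N_t+\rho^2N_t^{-3}$. Hence
$N_{t+1}^4\ge N_t^4+4\rho^2$, and $1-s_t^2\le(1+4\rho^2t)^{-1/4}$.
\end{proof}

\end{document}
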